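\documentclass[aps,preprint]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Real replicas with twisted bonds: Thermodynamic homogeneity of
spin glasses on covering graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether $\nu$ real replicas of a mean-field spin glass keep $\nu$
times the free energy of one replica when the copies of each bond are
reconnected by an arbitrary permutation. The replicas then interact and the
partition function no longer factorizes. We prove that the free energy
density is nevertheless unchanged, for every fixed $\nu$ and uniformly in
the permutations. This holds at all temperatures for the
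Sherrington-Kirkpatrick (SK) model in any magnetic field and for mixed
$p$-spin models in zero field. Homogeneity breaks down if the number of
replicas grows exponentially with the number of spins.
\end{abstract}

\maketitle

\section{Introduction}

A homogeneous system enlarged $\nu$ times has $\nu$ times the free energy,
no matter how its parts are joined. Jani\v{s} and Zdeborov\'a
\cite{JZ,Janis} enlarge a mean-field spin glass by taking $\nu$ real
replicas, that is, copies with the same couplings. They arrive at the
Parisi hierarchy by requiring that the mean-field solution should not
depend on $\nu$. For the exact free energy of disconnected copies this
requirement is the identity $\ln Z^\nu=\nu\ln Z$. But the copies can also
be joined. Each bond is present $\nu$ times, and we may permute the
endpoints of its copies. Every spin then sees the same couplings as before,
while a closed path may end in a different replica. This is the
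infinite-range counterpart of a change of boundary conditions, except that
all bonds may be affected, so that no surface estimate applies. Does the
Euler condition survive?

The reconnected system lives on a covering graph. Random covers with
$\nu\to\infty$ are used to describe the Bethe approximation and its
corrections \cite{Vontobel,Mlayer}, and covers have been proposed as an aid
to optimization \cite{Leleu}. For ferromagnets the partition function of a
cover never exceeds $Z^\nu$ \cite{Ruozzi}. This is false with frustration,
which a cover can relieve. One particular double cover of the SK model is
the symmetric Little model, for which agreement with the SK model was found
numerically in Ref.~\cite{BPR}.

The closest rigorous results concern models with an independent coupling on
every bond. Balanced multi-species models were compared with the
one-species model in Refs.~\cite{BS,Issa}, and in zero field their free
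energies coincide \cite{CIM}. Variational formulas are now also known for
non-convex multi-species models in a field \cite{BM} and for non-convex
vector spins \cite{BCHIM}. The latter applies to covers with a block
structure. It expresses their free energy as a saddle point over
single-site laws and matrix-valued paths, but does not say whether the
value depends on the cover.

Here we prove that it does not, for covers of any fixed order and with no
assumption on their structure. A classical fact is that a finite cover
becomes trivial when it is pulled back to a suitable second cover. We show
that this pull-back, made with independent couplings, costs no free energy
once the empirical law of the spins is fixed. This reduces the problem to a
balanced multi-species model. In a magnetic field we then exclude a gain
from a staggered magnetization by an inequality for the Parisi equation.

\section{Real replicas with twisted bonds}

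We absorb the inverse temperature in the couplings and in the field $h$,
and describe the model by a polynomial $\xi(r)=\sum_{p\ge2}\beta_p^2r^p$.
The SK model is $\xi(r)=\beta^2r^2/2$. Let $\Sym_\nu$ be the permutation
group of the replica indices $a=1,\ldots,\nu$. A \emph{twist} $\tau$
assigns to every $p$-tuple of sites $I=(i_1,\ldots,i_p)$ a nonrandom
$\tau_I=(\tau_{I,1},\ldots,\tau_{I,p})\in\Sym_\nu^p$. For spins
$S_i^a=\pm1$ and independent standard Gaussian variables $J_I$ we put
\begin{align}
H^\tau(S)&=\sum_p\frac{\beta_p}{N^{(p-1)/2}}\sum_{I\in\{1,\ldots,N\}^p}J_I
\sum_{a=1}^\nu\prod_{k=1}^pS_{i_k}^{\tau_{I,k}a}\ ,\label{eq:H}\\
\phi_N(\tau)&=\frac1{\nu N}\,\E\ln\sum_S
\exp\Big\{H^\tau(S)+h\sum_{i,a}S_i^a\Big\}\ .
\end{align}
We call $\phi_N$ the free energy, omitting the factor $-T$. If all
permutations are the identity, $\phi_N$ does not depend on $\nu$ and tends
to the Parisi value $\cP=\cP(\xi,h)$ \cite{Parisi}.

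\begin{theorem}\label{th:main}
Fix $\nu\ge1$. For the SK model with any $\beta$ and $h$, and for any $\xi$
with $h=0$,
\begin{equation}
\lim_{N\to\infty}\max_\tau\left|\phi_N(\tau)-\cP\right|=0\ .
\end{equation}
The bound $\liminf_N\min_\tau\phi_N(\tau)\ge\cP$ holds for all $\xi$ and
$h$.
\end{theorem}

The entropy per spin is at most $\ln2$. Letting the temperature go to zero,
we see that in the same two cases the ground-state energy per spin is also
asymptotically independent of the twist.

For a set $\Omega$ of configurations and a centered Gaussian field $H$ with
covariance $C$, we write
\[
F(C,\Omega)=\frac1N\,\E\ln\sum_{S\in\Omega}
\exp\Big\{H(S)+h\sum_{i,a}S_i^a\Big\}\ ,
\]
and we omit $\Omega$ if it contains all configurations. All our covariances
are $O(N)$. Three standard facts will be used repeatedly.

(i) With $\langle\cdot\rangle$ the Gibbs average over independent samples
$S,S'$, Gaussian integration by parts gives
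\begin{equation}\label{eq:interp}
\frac{d}{dt}F(C+tC',\Omega)=\frac1{2N}\,
\E\left\langle C'(S,S)-C'(S,S')\right\rangle .
\end{equation}
In particular, changing $C$ by at most $\delta N$ changes $F$ by at most
$\delta$.

(ii) The logarithm of the partition function has Gaussian tails on the
scale $\sqrt N$. Hence $F(C,\Omega)=\max_jF(C,\Omega_j)+o(1)$ if $\Omega$
is a union of polynomially many sets $\Omega_j$.

(iii) Suppose that every configuration in $\Omega$ can be mapped into
$\Omega'$ by changing at most $\delta N$ sites, with $\delta\le1/2$. Then
$F(C,\Omega)\le F(C,\Omega')+O(\delta\ln\delta^{-1})$. Indeed, the map
changes our covariances and the field term by $O(\delta N)$, and a point
has at most $\exp O(N\delta\ln\delta^{-1})$ preimages.

We first reduce a general twist to finitely many parameters. With
$A_\gamma(I)$ the indicator of $\tau_I=\gamma$, the covariance of
Eq.~\eqref{eq:H} is
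\[
N\sum_p\beta_p^2\sum_{\gamma\in\Sym_\nu^p}\sum_{a,b}
\Big[N^{-p}\sum_IA_\gamma(I)\prod_k
S_{i_k}^{\gamma_ka}S_{i_k}^{\prime\,\gamma_kb}\Big]\ .
\]
Given $\varepsilon>0$, there is a partition of the sites into at most
$L_0(\varepsilon,\xi,\nu)$ classes such that averaging each $A_\gamma$ over
products of classes changes every square bracket by at most $\varepsilon$.
This is the weak regularity lemma \cite{FK}. To obtain it, whenever a
bracket changes by more, refine the partition by the $p$ sign vectors that
occur in it. The mean square of the averaged $A_\gamma$ then grows by at
least $\varepsilon^2$, which can happen only a bounded number of times.

Cut the classes into blocks of $\nu!\lfloor\varepsilon N/(\nu!L_0)\rfloor$
sites and discard the remaining sites, of which there are at most
$\varepsilon N$. The number $L$ of blocks stays bounded. By (i), these
operations change $\phi_N$ by $O(\varepsilon)$, with a constant that
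depends only on $\xi$, $h$ and $\nu$. Let $R_s^{ab}$ be the average of
$S_i^aS_i^{\prime\,b}$ over block $s$, and let $N$ now be the number of
retained sites. The covariance has become $N\Xi(R)$, where
\begin{equation}\label{eq:Xi}
\Xi(R)=\sum_p\beta_p^2\,\Av\sum_{a,b}\prod_{k=1}^p
R_{s_k}^{\tau_ka,\tau_kb}\ .
\end{equation}
For each $p$, the symbol $\Av$ averages over a random sequence
$(s_k,\tau_k)_{k\le p}$ of blocks and permutations in which every $s_k$ is
uniformly distributed. Any sequence of twists has a subsequence along which
$L$ is constant and the laws of these sequences converge. Since
$\varepsilon$ is arbitrary, it suffices to prove the bounds of
Theorem~\ref{th:main} for $F(N\Xi)/\nu$, with $\Xi$ fixed and $N\to\infty$
through multiples of $L\nu!$.

\section{Symmetry of the overlaps}

Consider more generally $K$ real replicas on a finite set $X$ of blocks of
equal size, with overlap matrices $R=(R_x)_{x\in X}$. The \emph{type} of a
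configuration in a block is the empirical law of the vectors
$(S_i^a)_{a\le K}$ in that block. Let $\Omega_N$ be a nonempty set obtained
by prescribing the type in every block; the types may depend on $N$. The
self-overlap $R(S,S)$ and the field term are constant on $\Omega_N$.

Let a finite group $\Gamma$ act on $X$ and on the replica indices. Once the
sites in each block are numbered, $\Gamma$ acts by relabeling on
configurations and on overlaps. We denote by $\mathcal R$ the set of
$\Gamma$-invariant families of symmetric positive semidefinite matrices
with entries in $[-1,1]$. Only these overlaps matter for the free energy.

\begin{lemma}\label{le:sym}
Let $\Omega_N$ be $\Gamma$-invariant. Let $\Xi_0,\Xi_1$ be
$\Gamma$-invariant polynomials in $R$ that define covariances and agree at
the self-overlap of $\Omega_N$. Then
\[
\limsup_{N\to\infty}\left[F(N\Xi_0,\Omega_N)-F(N\Xi_1,\Omega_N)\right]
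\le\frac12\max_{R\in\mathcal R}\left[\Xi_1(R)-\Xi_0(R)\right].
\]
\end{lemma}

The idea of deducing symmetry from synchronization is taken from the work
of Bates and Sohn on the Potts glass \cite{BSPotts}; see also
Ref.~\cite{Issa}. We need two known results.

\emph{Concavity} (Ref.~\cite{BCHIM}, Proposition 5.5). If a finite group
acts transitively on a finite set $\Omega$, then
$\E\ln\sum_{S\in\Omega}e^{H(S)}$ is a concave function of the covariance of
$H$ on the set of invariant covariances.

\emph{Synchronization} \cite{Panchenko}. Let $(\mathbf R_{ll'})_{l,l'\ge1}$
be a bounded random Gram array of $\kappa\times\kappa$ blocks. Assume that
its diagonal blocks are nonrandom and that its law is invariant under
finite permutations of the indices $l$. Consider the countable family of
functions
\[
C_\theta(\mathbf R)=\prod_{j=1}^m\lambda_j^{\mathsf T}
\mathbf R^{\circ d}\lambda_j\ ,\qquad m,d\ge1,\quad
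\lambda_j\in(\mathbb Q\cap[-1,1])^\kappa,
\]
where $\circ d$ is the entrywise power. Assume that the Ghirlanda-Guerra
identities
\begin{equation}\label{eq:GG}
n\,\E\left[fC_\theta(\mathbf R_{1,n+1})\right]
=\E f\;\E C_\theta(\mathbf R_{12})
+\sum_{l=2}^n\E\left[fC_\theta(\mathbf R_{1l})\right]
\end{equation}
hold for all $\theta$, all $n$ and all continuous functions $f$ of
$(\mathbf R_{ll'})_{l,l'\le n}$. Then
$\mathbf R_{12}=\Psi(\operatorname{tr}\mathbf R_{12})$ almost surely, where
$\Psi$ is a nonrandom function with values in the symmetric positive
semidefinite matrices.

\medskip
\noindent\emph{Proof of Lemma~\ref{le:sym}.} Regard $R$ as a block-diagonal
matrix $\mathbf R$ of order $\kappa=K|X|$. Each $C_\theta$ is then a
covariance on $\Omega_N$, and $\Gamma$ permutes these covariances. Choose
$c_\theta>0$, constant on the orbits of $\Gamma$, with
$\sum_\theta c_\theta^2\max|C_\theta|\le1$. Let $V_\theta$ be independent
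Gaussian fields with covariances $C_\theta$. To the field with covariance
$N[(1-t)\Xi_0+t\Xi_1]$ we add $w\sum_\theta c_\theta V_\theta$, where
$w=N^{3/8}$. By (i) this changes $F$ by $o(1)$.

Fix $t$ and $\theta$. Let $\varphi(y)$ be the logarithm of the partition
function when this one coefficient $c_\theta$ is multiplied by $y>0$, and
let $\bar\varphi=\E\varphi$. Permutations of sites within the blocks act
transitively on $\Omega_N$ and preserve $R$. So $\bar\varphi$ is concave in
$y^2$, and by Eq.~\eqref{eq:interp}
\[
0\le\bar\varphi''(y)\le\bar\varphi'(y)/y=O(w^2)\ .
\]
This bound holds at every $y$. We can therefore stay at $y=1$, where the
perturbation is $\Gamma$-invariant. It gives first
$\E\langle(V_\theta-\langle V_\theta\rangle)^2\rangle=O(1)$. Next,
convexity of $\varphi$ and (ii) give
\[
\E\left|\varphi'(1)-\bar\varphi'(1)\right|\le
\bar\varphi'(1+\delta)-\bar\varphi'(1-\delta)+O(\sqrt N/\delta)
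=O(w^2\delta+\sqrt N/\delta)\ .
\]
Since $\varphi'=wc_\theta\langle V_\theta\rangle$, the choice
$\delta=N^{-1/8}$ yields
$\E\langle|V_\theta-\E\langle V_\theta\rangle|\rangle=O(N^{1/4})=o(w)$.
Thus $\E\langle fV_\theta\rangle-\E\langle f\rangle\E\langle
V_\theta\rangle=o(w)$, where $V_\theta$ is evaluated at the first of $n$
samples. Integrate by parts and divide by $wc_\theta$. The terms with the
constant self-overlap cancel, and we obtain Eq.~\eqref{eq:GG} up to $o(1)$.

Every subsequential limit of the overlap array therefore satisfies
$\mathbf R_{12}=\Psi(\operatorname{tr}\mathbf R_{12})$. Its law is
$\Gamma$-invariant and $\Gamma$ preserves the trace. Hence, almost surely,
\[
\gamma\mathbf R_{12}=\Psi(\operatorname{tr}\gamma\mathbf R_{12})
=\mathbf R_{12}\qquad\text{for all }\gamma\in\Gamma,
\]
so the limiting overlap lies in $\mathcal R$. This is true for every $t$.
By Eq.~\eqref{eq:interp} the difference of the two free energies is
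$\frac12\int_0^1\E\langle(\Xi_1-\Xi_0)(R)\rangle\,dt+o(1)$, and Fatou's
lemma finishes the proof.\epf

\section{Removal of the twist}

We return to Eq.~\eqref{eq:Xi}. Cut each block $s$ into $\nu!$ equal parts
$x=(s,g)$, $g\in\Sym_\nu$, and let $X$ be the set of all parts. With $g$
uniform and independent of everything else, define
\begin{equation}\label{eq:xihat}
\hat\xi(r)=\sum_p\beta_p^2\,\Av\prod_{k=1}^pr_{x_k}\ ,\qquad
x_k=(s_k,\tau_kg),\quad r\in\mathbb R^X.
\end{equation}
Every $x_k$ is uniform on $X$. Thus $N\hat\xi$ is the covariance of a
balanced multi-species model with one Ising spin per site. Its $K$
\emph{untwisted} real replicas have covariance $N\hat\xi_K$, where
$\hat\xi_K(R)=\sum_{a,b\le K}\hat\xi(R^{ab})$.

For a family of types $\rho=(\rho_s)$, let $\Omega_\rho$ be the set of
configurations that have type $\rho_s$ in every part $(s,g)$. Let
$\Omega_\rho^*$ be its image under the relabeling $T_i^a=S_i^{ga}$ for $i$
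in the part $(s,g)$.

\begin{lemma}\label{le:untwist}
Uniformly over $\rho$ with $\Omega_\rho\neq\emptyset$,
\[
F(N\Xi,\Omega_\rho)=F(N\hat\xi_\nu,\Omega_\rho^*)+o(1)\ .
\]
\end{lemma}

\pf The relabeling preserves the field term. In the overlaps of the
variables $S$, the function $\hat\xi_\nu$ of the variables $T$ reads
\[
\Xi_1(R)=\sum_p\beta_p^2\,\Av\sum_{a,b}\prod_k
R_{(s_k,\tau_kg)}^{\tau_kga,\tau_kgb}
=\sum_p\beta_p^2\,\Av\sum_{a,b}\prod_k
R_{(s_k,\tau_kg)}^{\tau_ka,\tau_kb}\ .
\]
Let $\Xi_0$ be the function \eqref{eq:Xi}, with $R_s$ written as the
average of $R_{(s,g)}$ over $g$. Let $\Gamma=\Sym_\nu$ act by
$(s,g)\mapsto(s,g\gamma^{-1})$ and leave the replica indices fixed. Then
$\Omega_\rho$, $\Xi_0$ and $\Xi_1$ are invariant. The two polynomials
coincide whenever $R_{(s,g)}$ does not depend on $g$, in particular on
$\mathcal R$ and at the self-overlap. Apply Lemma~\ref{le:sym} in both
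directions to an arbitrary sequence of types.\epf

\emph{Upper bound.} By changing a bounded number of sites we can make the
number of occurrences of each vector of $\{\pm1\}^\nu$ in each block $s$ a
multiple of $\nu!$. By (ii) and (iii), we may thus restrict $F(N\Xi)$ to
the configurations with one such family of block types $\rho$. By
Stirling's formula $\Omega_\rho$ contains a fraction at least $N^{-c}$ of
these configurations, with $c=c(L,\nu)$. Permutations within the blocks act
transitively on them and preserve $\Xi$. The images of $\Omega_\rho$ under
$\lceil N^{c+2}\rceil$ independent random permutations miss a given
configuration with probability at most $e^{-N^2}$, so some choice of images
covers all of them. Now (ii), Lemma~\ref{le:untwist} and the factorization
of untwisted replicas give, for all $\xi$ and $h$,
\begin{equation}\label{eq:upper}
F(N\Xi)\le\max_\rho F(N\hat\xi_\nu,\Omega_\rho^*)+o(1)
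\le\nu F(N\hat\xi)+o(1)\ .
\end{equation}

In zero field it is known that $\limsup F(N\hat\xi)\le\cP$ \cite{CIM}. This
also follows at once from concavity. Spin flips act transitively on
$\{\pm1\}^N$ and preserve all overlaps, so $F$ can only grow when the
covariance $N\hat\xi$ is averaged over all permutations of the sites. Under
a random permutation the overlap in each part is within $O(N^{-1/2})$ of
the total overlap $r$ in the mean. The averaged covariance is therefore
$N\xi(r)+O(\sqrt N)$. This proves the upper bound in Theorem~\ref{th:main}
for $h=0$.

\emph{Lower bound.} Here $\xi$ and $h$ are arbitrary. Fix a multiple
$K\ge2$ of $\nu$ and put $n=N/|X|$. We claim that $K$ untwisted replicas of
the original model with $n$ spins can be restricted to a single type
$\rho^K$, invariant under $\Sym_K$, and still have $F\ge K\cP-o(1)$. The
argument follows Subag's use of Ramsey's theorem for overlaps \cite{Subag}.

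Call $K$ vectors in $\{\pm1\}^n$ good if their multi-overlaps
$n^{-1}\sum_i\prod_{a\in A}S_i^a$ differ by at most $\delta$ for sets $A$
of equal size. By Ramsey's theorem for hypergraphs there is
$K'=K'(K,\delta)$ such that any $K'$ vectors contain $K$ good ones. So, for
every realization of the couplings, $K$ independent Gibbs samples are good
with probability at least $\binom{K'}{K}^{-1}$. The restriction to good
configurations thus costs $o(1)$. The multi-overlaps are the Fourier
coefficients of the type, so a good type varies by at most $\delta$ on each
orbit of $\Sym_K$ in $\{\pm1\}^K$. Lower it to its minimum on each orbit
and give the freed sites the value $(1,\ldots,1)$. This makes it invariant
and changes at most $2^K\delta n$ sites. The claim follows from (ii) and
(iii) as $\delta\to0$.

Let $\Omega^K$ be the set of configurations of type $\rho^K$ in every part
$x\in X$. As in Ref.~\cite{BS}, we compare $\Xi_1=\hat\xi_K$ with
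independent parts,
\[
\Xi_0(R)=\frac1{|X|}\sum_x\sum_{a,b\le K}\xi(R_x^{ab})\ ,\qquad
F(N\Xi_0,\Omega^K)\ge K\cP-o(1)\ .
\]
The two polynomials agree at the self-overlap, which does not depend on
$x$. We use Lemma~\ref{le:sym} with $\Gamma=\Sym_K$ acting on the replica
indices only. For $R\in\mathcal R$ the diagonal entries are nonnegative,
and the off-diagonal entries of each $R_x$ are equal and hence at least
$-1/(K-1)$. The inequality between the geometric and arithmetic means gives
$\hat\xi(r)\le|X|^{-1}\sum_x\xi(|r_x|)$. Moreover
$\xi(|r|)-\xi(r)\le2\xi(1)r^2$ on $[-1,0]$. Therefore
$\Xi_1-\Xi_0\le2\xi(1)K/(K-1)\le4\xi(1)$ on $\mathcal R$, and
\[
F(N\hat\xi_K,\Omega^K)\ge K\cP-2\xi(1)-o(1)\ .
\]
Now take every $\rho_s$ equal to the marginal of $\rho^K$ on $\nu$
coordinates. It is invariant under $\Sym_\nu$, so that
$\Omega_\rho^*=\Omega_\rho$, and we have
$\Omega^K\subset(\Omega_\rho)^{K/\nu}$. By Lemma~\ref{le:untwist} and
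factorization,
\[
\frac1\nu F(N\Xi)\ge\frac1\nu F(N\hat\xi_\nu,\Omega_\rho)-o(1)
\ge\frac1KF(N\hat\xi_K,\Omega^K)-o(1)\ge\cP-\frac{2\xi(1)}K-o(1)\ .
\]
Letting $K\to\infty$ proves the lower bound in Theorem~\ref{th:main}.

\section{Homogeneity in a magnetic field}

It remains to treat the SK model with $h\neq0$, and we may take
$\beta,h>0$. By Eq.~\eqref{eq:upper} we have to show that
\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}F(N\hat\xi)\le\cP\qquad\text{for}\quad
\hat\xi(r)=\frac{\beta^2}2\,\Av\,r_{x_1}r_{x_2}\ ,
\end{equation}
where $x_1$ and $x_2$ are each uniform on $X$. The field destroys the
spin-flip symmetry, and the parts might gain by choosing different
magnetizations. We show that the gain never exceeds the cost.

By a path we mean a bounded, nonnegative, nondecreasing, right-continuous
function on $[0,1)$. For a path $q$ let $\zeta(t)=|\{u:q(u)\le t\}|$, and
let $\Phi_q(t,y)$ solve the Parisi equation
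\begin{equation}\label{eq:PDE}
\partial_t\Phi_q+\frac{\beta^2}2\left(\Phi_q''+\zeta\,\Phi_q'^{\,2}\right)
=0\ ,\qquad\Phi_q(T,y)=\ln2\cosh y-\frac{\beta^2}2(T-1)\ .
\end{equation}
Primes denote derivatives in $y$, and the choice of $T\ge\sup q$ is
immaterial. Put $W_m(q)=\inf_y[\Phi_q(0,y)-ym]$. Boursier and Mourrat
proved that $W_m$ is concave in $q$ and that
\begin{multline}\label{eq:Hopf}
\lim_{N\to\infty}F(N\hat\xi)=\sup_{m\in[-1,1]^X}\inf_{(r_x)}\sup_{(q_x)}
\bigg\{\frac1{|X|}\sum_x\Big[hm_x+W_{m_x}(q_x)
+\frac{\beta^2}2\int_0^1q_xr_x\,du\Big]\\
-\frac12\int_0^1\hat\xi(r)\,du-\frac{\beta^2}4\bigg\}\ .
\end{multline}
Here $r_x$ and $q_x$ range over paths, and the function maximized over $m$
is continuous. These are Theorem~1.2, Eq.~(1.14) and the convexity result
of Sec.~6 in Ref.~\cite{BM}, with the opposite sign and rescaled paths.

Let $\mu$ be the Parisi measure of the SK model at $(\beta,h)$, let
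$\bar q$ be its quantile function, and put $q_0=\min\operatorname{supp}\mu$.
From now on $\Phi=\Phi_{\bar q}$ and $\zeta(t)=\mu([0,t])$. The function
$\Phi(t,\cdot)$ is even and strictly convex. Let
$dY_t=\beta^2\zeta(t)\Phi'(t,Y_t)\,dt+\beta\,dB_t$ with $B$ a Brownian
motion, and define
\[
M(y)=\Phi'(0,y),\qquad\chi(y)=\Phi''(0,y),\qquad
U_t(y)=\E\left[\Phi'(t,Y_t)^2\,|\,Y_0=y\right].
\]
The function $M$ maps $\mathbb R$ onto $(-1,1)$. The Parisi formula and its
stationarity condition \cite{AC} read
\begin{equation}\label{eq:stat}
\cP=\Phi(0,h)-\frac{\beta^2}4\int(1-t^2)\,\mu(dt)\ ,\qquad
U_t(h)=t\quad\text{on }\operatorname{supp}\mu\ .
\end{equation}
We measure the effect of replacing $h$ by another field $y$ through
$\Delta_t(y)=U_t(y)-U_t(h)$ and
\[
D(y)=\Phi(0,h)-\Phi(0,y)-(h-y)M(y)=\int_h^y(z-h)\chi(z)\,dz\ge0\ .
\]

\begin{lemma}\label{le:pair}
For all real $y_1,y_2$,
\[
D(y_1)+D(y_2)+\frac{\beta^2}2\int\Delta_t(y_1)\Delta_t(y_2)\,\mu(dt)\ge0\ .
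\]
\end{lemma}

\pf By It\^o's formula, along the process $Y$ we have
$d\Phi'=\beta\Phi''dB$ and
$d\Phi''=-\beta^2\zeta\,\Phi''^{\,2}dt+\beta\Phi'''dB$. Also
$\Phi''=1-\Phi'^{\,2}$ at $t=1$. An integration by parts in time gives
\begin{align}
\Phi''(s,y)&=1-\zeta(s)\Phi'(s,y)^2
-\int_{(s,1]}\E\left[\Phi'(t,Y_t)^2\,|\,Y_s=y\right]\mu(dt)\ ,
\label{eq:chi}\\
U_t(y)&=M(y)^2+\beta^2\int_0^t\E\left[\Phi''(s,Y_s)^2\,|\,Y_0=y\right]ds\ .
\label{eq:U}
\end{align}
In particular $\chi=1-\int U_t\,\mu(dt)$, and
$q_0=U_{q_0}(h)\ge M(h)^2>0$.

The drift of $Y$ is odd, so $|Y|$ is a Markov process with continuous
paths, and two copies of it can be coupled without crossing. The
transitions of $Y$ thus preserve the class of even functions that are
nondecreasing in $|y|$, as in Ref.~\cite{Question}. The function
$\Phi'^{\,2}$ belongs to this class, and hence so does $U_t$. By
Eq.~\eqref{eq:chi} the positive function $\Phi''$ is nonincreasing in
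$|y|$. By Eq.~\eqref{eq:U} the same is true of $U_t-M^2$.

For $y\ge0$ we have $D(-y)=D(y)+2hM(y)\ge D(y)$, while $\Delta_t$ is even.
We may therefore assume $y_1,y_2\ge0$. If they lie on the same side of $h$,
all three terms in the lemma are nonnegative. So let $y_1=\eta h$ with
$0\le\eta\le1$, and let $y_2\ge h$. Since $M$ is concave on $[0,\infty)$
and $M(0)=0$,
\begin{equation}\label{eq:D1}
0\le-\Delta_t(y_1)\le M(h)^2-M(\eta h)^2\le(1-\eta^2)\,q_0\ .
\end{equation}
Because $\zeta=0$ below $q_0$, the function $\chi$ is the convolution of
the even positive function $\Phi''(q_0,\cdot)$ with a Gaussian of variance
$v=\beta^2q_0$. Then $e^{y^2/2v}\chi(y)$ is a positive mixture of the
functions $\cosh(yz/v)$, so $-\chi'(y)\le y\chi(y)/v$ for $y\ge0$.
Consequently
\begin{equation}\label{eq:D2}
\int\Delta_t(y_2)\,\mu(dt)=\chi(h)-\chi(y_2)
\le\frac1{\beta^2q_0}\int_h^{y_2}z\chi(z)\,dz\ .
\end{equation}
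As $\Delta_t(y_2)\ge0$, we may multiply Eqs.~\eqref{eq:D1} and
\eqref{eq:D2}. Both $\beta$ and $q_0$ drop out, and we find
\begin{align*}
-\frac{\beta^2}2\int\Delta_t(y_1)\Delta_t(y_2)\,\mu(dt)-D(y_2)
&\le\int_h^{y_2}\Big(h-\frac{1+\eta^2}2\,z\Big)\chi(z)\,dz\\
&\le\chi(h)\,\frac{h^2(1-\eta^2)^2}{4(1+\eta^2)}
\le\chi(h)\,\frac{h^2(1-\eta)^2}2\le D(y_1)\ .
\end{align*}
In the second step we kept the positive part of the integrand and used
$\chi(z)\le\chi(h)$. The third step is $(1+\eta)^2\le2(1+\eta^2)$. The last
one uses $\chi\ge\chi(h)$ on $[y_1,h]$.\epf

We now bound Eq.~\eqref{eq:Hopf}. By continuity we may assume $|m_x|<1$, so
that $m_x=M(y_x)$ for some $y_x$. As trial paths we take
$r_x(u)=U_{\bar q(u)}(y_x)$, which are nondecreasing by Eq.~\eqref{eq:U}.
With this choice the inner supremum is attained at $q_x=\bar q$. To see
this, take any path $q$ and put
$q^\epsilon=\bar q+\epsilon(q-\bar q)$. The infimum defining
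$W_{m_x}(\bar q)$ is attained at $y_x$, so concavity gives
\[
\epsilon\left[W_{m_x}(q)-W_{m_x}(\bar q)\right]
\le\Phi_{q^\epsilon}(0,y_x)-\Phi(0,y_x)
=-\epsilon\,\frac{\beta^2}2\int_0^1(q-\bar q)\,r_x\,du+o(\epsilon)\ .
\]
The equality is the usual first variation of Eq.~\eqref{eq:PDE}. Indeed, by
the Feynman-Kac formula the difference of the two solutions equals
$-\frac{\beta^2}2\int_0^1du\int_{\bar q(u)}^{q^\epsilon(u)}
U_t^\epsilon(y_x)\,dt$. Here $U^\epsilon$ is defined like $U$, but with the
drift $\frac{\beta^2}2\zeta^\epsilon(\Phi_{q^\epsilon}'+\Phi')$, and it
tends to $U$ uniformly in $t$. Dividing by $\epsilon$ and letting
$\epsilon\to0$ proves the assertion.

Insert $q_x=\bar q$ and use Eq.~\eqref{eq:stat}. The terms linear in
$\Delta_t$ cancel because $x_1$ and $x_2$ are uniform. The braces in
Eq.~\eqref{eq:Hopf} become
\[
\cP-\frac12\,\Av\Big[D(y_{x_1})+D(y_{x_2})
+\frac{\beta^2}2\int\Delta_t(y_{x_1})\Delta_t(y_{x_2})\,\mu(dt)\Big]\ .
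\]
By Lemma~\ref{le:pair} this is at most $\cP$. This proves
Eq.~\eqref{eq:goal} and completes the proof of Theorem~\ref{th:main}.

\section{Limits of thermodynamic homogeneity}

For untwisted replicas the Euler condition holds for any relation between
$\nu$ and $N$. For twisted ones it does not, because sufficiently many
replicas can remove an extensive amount of frustration. Let $e_*$ be the
limit of $N^{-1}\E\max_\sigma(2N)^{-1/2}\sum_{i,j}J_{ij}\sigma_i\sigma_j$,
and let $z$ be a standard Gaussian variable.

\begin{theorem}\label{th:exp}
In the SK model with $\nu=2^{\lfloor cN\rfloor}$, $c>0$,
\[
\liminf_{N\to\infty}\max_\tau\phi_N(\tau)-\cP\ge
\beta\left(\E\big|e_*+z\sqrt{c/2}\big|-e_*\right)-\ln2-2|h|\ .
\]
For given $h$, the right-hand side is positive for every $c$ if $\beta$ is
large, and for every $\beta>0$ if $c$ is large.
\end{theorem}

\pf Put $k=\lfloor cN\rfloor$ and label the replicas by $a\in\{\pm1\}^k$.
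Assign each pair $I=(i,j)$ to one of $k$ classes, independently and
uniformly. If $I$ is in class $l$, let $\tau_{I,1}$ be the identity and let
$\tau_{I,2}$ reverse the sign of $a_l$. Let $\sigma$ maximize
$\sum_{i,j}J_{ij}\sigma_i\sigma_j$, and let $E_l$ be the sum of
$(2N)^{-1/2}J_{ij}\sigma_i\sigma_j$ over class $l$. The configuration
$S_i^a=\sigma_i\prod_{l:E_l<0}a_l$ has $H^\tau(S)=\nu\beta\sum_l|E_l|$.

Given the couplings, $E_l$ is a sum of independent terms. In probability,
their bound $(2N)^{-1/2}\max|J_{ij}|$ tends to zero, the conditional mean
of $E_l$ tends to $e_*/c$, and its conditional variance tends to $1/(2c)$.
The central limit theorem and Fatou's lemma give
\[
\liminf_{N\to\infty}\frac1N\,\E\sum_l|E_l|\ge\E\big|e_*+z\sqrt{c/2}\big|\ .
\]
Some fixed assignment of the classes does at least as well as this average.
Keep only the configuration $S$ in the partition function, and use
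$\cP\le\ln2+\beta e_*+|h|$.\epf

In summary, a fixed number of real replicas can be joined in any way
without changing the free energy density of the SK model in any field, or
of mixed $p$-spin models in zero field. With exponentially many replicas
this is no longer so. Two cases are left open. For interactions with
$p\ge3$ in a nonzero field we have proved the lower bound and the reduction
\eqref{eq:upper}, but we have no analogue of Lemma~\ref{le:pair}. We also
do not know whether homogeneity persists throughout the range
$\ln\nu=o(N)$.

\end{document}
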